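# Federated Zeroth-Order Optimization with Learned Curvature and Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much communication is needed to minimize a nonsmooth nonconvex stochastic objective over a convex set in $\mathbb R^n$ when clients can only evaluate function values. Accuracy is measured by the projected gradient mapping of the objective smoothed at radius $\eta$. Dang and Li reach accuracy $\epsilon$ in $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-2})$ rounds, with one vector per client in each round. We propose FedTRZO, a trust-region method whose model is learned online from messages of the same size. Under the same regularity assumption, it uses $\mathcal O(\sqrt n\,\eta^{-1}\epsilon^{-5/3}+\eta^{-1}\epsilon^{-2})$ rounds and, for a fixed number of clients, $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ evaluations. We also prove that the exponent $5/3$ is optimal. When $n\ge\epsilon^{-2/3}$, every randomized protocol must upload $\widetilde\Omega(n^{3/2}\eta^{-1}\epsilon^{-5/3})$ bits, even with two clients that know their losses exactly. FedTRZO matches this bound up to logarithmic factors.

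## I. Introduction

In a federated problem, $M$ clients hold private losses and cooperate through a server to solve

$$
\min_{x\in\mathcal X}\ f(x):=\sum_{i=1}^Mp_if_i(x),\qquad f_i(x):=\mathbb E_{\xi_i\sim\mathcal D_i}F_i(x,\xi_i).\tag{1}
$$

The weights $p_i>0$ sum to one, and the closed convex set $\mathcal X\subseteq\mathbb R^n$ is known to everyone. The losses are Lipschitz but need not be smooth, convex, or similar across clients. They are accessed through function values only. As in Dang and Li [1], the goal is a point at which the projected gradient mapping $\mathcal G_{\eta,a}$ of the ball-smoothed objective $f_\eta$ has norm at most $\epsilon$.

### A. Related Work

Minibatch methods reach this criterion with $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-4})$ evaluations [2], [3]. Recursive variance reduction [4] lowers the count to $\mathcal O(n^{3/2}\eta^{-1}\epsilon^{-3})$ for unconstrained [5], constrained [6], and composite [7] problems. The closest work is [1], which treats the federated constrained case through the algorithms FedZOO and FedVRZO. All of these methods take order $\sqrt n\,\eta^{-1}\epsilon^{-2}$ steps, and each step costs a round in a federated implementation.

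**Table I.** Orders of the cost of $\mathbb E\|\mathcal G_{\eta,a}\|\le\epsilon$, for fixed $M$, Lipschitz constants, and initial gap. Batch sizes in [1] are optimized.

| Approach | Rounds with one vector per client | Evaluations |
|---|---|---|
| FedZOO [1] | $\sqrt n\,\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-6}$ |
| FedVRZO [1] | $\sqrt n\,\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-4}$ |
| [5]–[7], one round per step | $\sqrt n\,\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-3}$ |
| FedTRZO (Corollary 1) | $\sqrt n\,\eta^{-1}\epsilon^{-5/3}+\eta^{-1}\epsilon^{-2}$ | $n^{3/2}\eta^{-1}\epsilon^{-3}$ |
| Lower bound for $\widetilde{\mathcal O}(n)$-bit messages, $n\ge\epsilon^{-2/3}$ (Theorem 2) | $\widetilde\Omega(\sqrt n\,\eta^{-1}\epsilon^{-5/3})$ | |

Online-to-nonconvex conversion [8] needs only $\widetilde{\mathcal O}(n\eta^{-1}\epsilon^{-3})$ evaluations [9], also under constraints [10], [11], and has decentralized versions [12]. These results concern the weaker Goldstein criterion. They make some average of nearby gradients small and do not bound $\mathcal G_{\eta,a}$.

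The exponent $5/3$ is known in two unconstrained settings: Goldstein stationarity of smooth functions [8], and accelerated methods under third-order smoothness [13]. Neither covers our problem. Indeed, under constraints, higher-order smoothness alone does not let deterministic first-order methods improve on $\epsilon^{-2}$ [14]. Bit lower bounds for distributed optimization such as [15] concern global minimization rather than stationarity.

### B. Motivation

The step counts in [1]–[7] come from the Lipschitz constant of $\nabla f_\eta$. Smoothing gives more than this. On a ball of radius $\eta/\sqrt n$, the function $f_\eta$ has bounded norm in a known Hilbert space, so it cannot be strongly curved in many independent ways.

Informally, suppose that the server crosses this ball in $H\le n$ steps and learns $f_\eta$ along the way. The squared errors of its gradient predictions then sum to $\mathcal O(H^{-2})$, whereas without learning each one can be that large. The mean squared error $H^{-3}$ reaches $\epsilon^2$ at $H=\epsilon^{-2/3}$ instead of $H=\epsilon^{-1}$.

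### C. Main Contributions

1. We establish this Hilbert-space structure for ball smoothing in every dimension (Lemma 1). The difficulty is that the smoothing kernel is discontinuous.
2. We show that FedTRZO reduces the rounds of [1] by a factor of order $\min\{\sqrt n,\epsilon^{-1/3}\}$ and attains the best known evaluation count (Theorem 1 and Corollary 1). The guarantee holds for all $a>0$ at once and has no heterogeneity term.
3. We prove a matching lower bound on uploaded bits (Theorem 2). It allows arbitrary messages and any number of local steps.

Several ideas are borrowed. Online learning of curvature is due to Jiang, Jin, and Mokhtari [16] and is applied to unconstrained nonconvex problems in [17]. Those works learn a Hessian matrix and need it to be Lipschitz, whereas we learn a function. Representing a Gaussian-smoothed function on a small ball against one reference density appears in [18], [19]. Our difference estimates follow [4], [5]. The lower bound uses the lifting theorem of [20] and the strategy of [21], [22], in which a lifted search problem is embedded in a potential through variables that copy private data. Making one stage unlock the next is in the spirit of [23].

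### D. Organization

Section II fixes notation, and Section III describes the algorithm. Section IV states the upper and lower bounds, and Section V lists what remains open. The longer proofs are in the appendices.

## II. Preliminaries

### A. Ball Smoothing and Two-Point Estimation

Let $u$ and $v$ be uniform on the Euclidean unit ball $\mathbb B$ and unit sphere. For $0<\eta<\eta_0$, put $f_\eta(x)=\mathbb Ef(x+\eta u)$, define $f_{i,\eta}$ likewise, and let

$$
\widehat g_i(x)=\frac n{2\eta}\bigl[F_i(x+\eta v,\xi_i)-F_i(x-\eta v,\xi_i)\bigr]v,\qquad\sigma=\frac\eta{\sqrt n}.
$$

Assumption 1 below makes $f$ Lipschitz with a constant $L$. It is standard that $\mathbb E\widehat g_i(x)=\nabla f_{i,\eta}(x)$, that $\nabla f_\eta(x)=\mathbb E\nabla f(x+\eta u)$, and that $\nabla f_\eta$ is Lipschitz with constant $L_\eta=L/\sigma$ [1], [2].

### B. Stationarity Measures

With $\Pi_{\mathcal X}$ the projection and $\mathcal N_{\mathcal X}$ the normal cone, define

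$$
\mathcal G_{\eta,a}(x)=\frac{x-\Pi_{\mathcal X}(x-a\nabla f_\eta(x))}a,\qquad\mathcal R(x,g)=\operatorname{dist}(0,g+\mathcal N_{\mathcal X}(x)),
$$

and $\mathcal R_\eta(x)=\mathcal R(x,\nabla f_\eta(x))$. The function $\mathcal R(x,\cdot)$ is $1$-Lipschitz.

**Proposition 1.** For $x\in\mathcal X$ and $a>0$, we have $\|\mathcal G_{\eta,a}(x)\|\le\mathcal R_\eta(x)$. If $a\le1/L_\eta$, then $x^+=x-a\mathcal G_{\eta,a}(x)$ satisfies $\mathcal R_\eta(x^+)\le2\|\mathcal G_{\eta,a}(x)\|$.

The first claim holds because $x=\Pi_{\mathcal X}(x+aw)$ for $w\in\mathcal N_{\mathcal X}(x)$ and projection is nonexpansive. The second follows from $\mathcal G_{\eta,a}(x)-\nabla f_\eta(x)\in\mathcal N_{\mathcal X}(x^+)$ and the smoothness of $f_\eta$.

## III. Federated Zeroth-Order Algorithm

The method runs in epochs of $H$ steps, each of length at most $r=\sigma/H$. Its parameters are specified in Section IV.

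### A. Aggregated Messages

For a differentiable function $q$, define

$$
D_{x,y}q=\Bigl(\nabla q(y)-\nabla q(x),\ \frac{q(y)-q(x)-\langle\nabla q(x),y-x\rangle}r\Bigr)\in\mathbb R^n\times\mathbb R.
$$

There are two kinds of rounds, and each uses fresh independent randomness.

- In an *anchor round* at $x$, client $i$ averages $\lceil Np_iL_i/L\rceil$ independent copies of $\widehat g_i(x)$.
- In a *step round* at $(x,y)$, it averages $\lceil Np_iL_i/(HL)\rceil$ independent copies of

$$
\Bigl(\widehat g_i(y)-\widehat g_i(x),\ \frac{\langle\widehat g_i(x+\lambda(y-x))-\widehat g_i(x),y-x\rangle}r\Bigr).\tag{2}
$$

In (2), $\lambda$ is uniform on $[0,1]$ and the three points share one pair $(\xi_i,v)$. A sample is therefore evaluated at several points, as it is in FedZOO.

Each client rounds its average to the grid of mesh $\alpha/\sqrt{(n+1)H}$, by unbiased randomized rounding, and uploads it. The server forms the $p_i$-weighted sum, rounds it in the same way, and broadcasts the result. We call this vector the *outcome* of the round. Every party can compute the iterates from the outcomes.

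### B. Model Space

Consider the probability density $w(z)=\min\{1,\|z\|^{-2n}\}/(2\operatorname{vol}\mathbb B)$. Let $\mathcal H$ be the closure in $L^2(w;\mathbb R^n)$ of the gradients of Lipschitz functions. For a center $c$ and $\vartheta\in\mathcal H$, let $q_{c,\vartheta}$ be the function with $q_{c,\vartheta}(c)=0$ and

$$
\nabla q_{c,\vartheta}(x)=\mathbb E_u\,\vartheta\bigl((x-c)/\eta+u\bigr).\tag{3}
$$

### C. FedTRZO

Given a gradient estimate $d_t$ and $q_t=q_{c,\vartheta_t}$, the next iterate is determined by

$$
m_t(y)=\langle d_t-\nabla q_t(x_t),y-x_t\rangle+q_t(y)-q_t(x_t),
$$

$$
x_{t+1}\in\operatorname*{arg\,min}_{y\in\mathcal X,\ \|y-x_t\|\le r}\ m_t(y)+\frac\delta{2r}\|y-x_t\|^2,\tag{4}
$$

with ties broken lexicographically. Let $D_t:\mathcal H\to\mathbb R^{n+1}$ be the linear map $\vartheta\mapsto D_{x_t,x_{t+1}}q_{c,\vartheta}$, and let $D_t^*$ be its adjoint.

**Algorithm 1 (FedTRZO).** Perform the following run from $x_0\in\mathcal X$ at most $\lceil2\log_2(L/\alpha)\rceil$ times. If no run returns a point, return $x_0$.

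1. For $t=0,\dots,T-1$:
   - If $H$ divides $t$, set $c=x_t$ and $\vartheta_t=0$, and let $d_t$ be the outcome of an anchor round at $x_t$.
   - Compute $x_{t+1}$ from (4).
   - Obtain the outcome $o_t=(o_t',o_t'')$ of a step round at $(x_t,x_{t+1})$.
   - Set $d_{t+1}=d_t+o_t'$ and $\vartheta_{t+1}=\vartheta_t-\beta^{-1}D_t^*(D_t\vartheta_t-o_t)$.
2. Draw and announce $R$ uniform on $\{0,\dots,T-1\}$. Obtain the outcome $d$ of an anchor round at $x_{R+1}$.
3. If $\mathcal R(x_{R+1},d)\le3\delta$, return $x_{R+1}$.

## IV. Convergence Analysis

### A. Conditions

**Assumption 1.** On $\mathcal X+\eta_0\mathbb B$, each $F_i(\cdot,\xi_i)$ is integrable and $\widetilde L_i(\xi_i)$-Lipschitz, with $\mathbb E\widetilde L_i^2\le L_i^2$ for known $L_i>0$. A number $\Delta\ge f_\eta(x_0)-\inf_{\mathcal X}f_\eta$ is known.

This is the regularity assumed in [1], and the gap $\Delta_\eta$ used there is an admissible $\Delta$. Put

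$$
L=\sum_ip_iL_i,\qquad L_{\max}=\max_iL_i,\qquad T_\star=\frac{\sqrt n\,L^{2/3}\Delta}{\eta\,\epsilon^{5/3}}.
$$

### B. Auxiliary Results

**Lemma 1 (Model space).** Equation (3) defines a $C^1$ function for every $\vartheta\in\mathcal H$. For each $c\in\mathcal X$, there is $\vartheta_*\in\mathcal H$ with $\|\vartheta_*\|\le L$ and $\nabla q_{c,\vartheta_*}=\nabla f_\eta$ on $\mathcal X$. Moreover, there is a universal constant $C_0$ such that, for $x,y\in c+\sigma\mathbb B$ and $s=\|x-y\|/\sigma$,

$$
\|\nabla q_{c,\vartheta}(x)-\nabla q_{c,\vartheta}(y)\|^2\le C_0\Bigl(s^2+\frac sn\Bigr)\|\vartheta\|^2.\tag{5}
$$

*Proof.* See Appendix A.

Let $H$ be the least positive integer for which $\beta:=2C_0(H^{-2}+(nH)^{-1})$ satisfies $\beta L^2\le H\alpha^2$, where

$$
\alpha=\frac\epsilon{75},\qquad\delta=24\alpha,\qquad N=\frac{4nL^2}{\alpha^2},\qquad T=H\Bigl\lceil\frac\Delta{\sigma\alpha}\Bigr\rceil.\tag{6}
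$$

**Lemma 2 (Message errors).** Conditionally on the past, an anchor outcome has mean $\nabla f_\eta(x)$ and mean squared error at most $\alpha^2$. If $\|x-y\|\le r$, a step outcome has mean $D_{x,y}f_\eta$ and mean squared error at most $\alpha^2/H$.

*Proof.* See Appendix A.

### C. Convergence Analysis of FedTRZO

The errors of the model at step $t$ are

$$
b_t=d_t-\nabla f_\eta(x_t),\qquad e_t=D_t\vartheta_t-D_{x_t,x_{t+1}}f_\eta,\qquad\mathcal E_t=\|b_t\|+\|e_t\|.
$$

**Lemma 3 (Model error).** In every run, $T^{-1}\sum_{t<T}\mathbb E\mathcal E_t\le3\alpha$.

*Proof.* See Appendix B.

**Theorem 1 (Stationarity bound for FedTRZO).** Let Assumption 1 hold and $0<\epsilon\le\min\{L,\Delta/\sigma\}$. With the parameters (6), the output $\widehat x$ of Algorithm 1 satisfies

$$
\mathbb E\sup_{a>0}\|\mathcal G_{\eta,a}(\widehat x)\|^2\le\mathbb E\,\mathcal R_\eta(\widehat x)^2\le\epsilon^2.
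$$

*Proof.* See Appendix B.

**Corollary 1 (Complexity of FedTRZO).** In Theorem 1, the expected numbers of rounds and of function evaluations are, respectively,

$$
\mathcal O(T)=\mathcal O\Bigl(\frac{\sqrt n\,L^{2/3}\Delta}{\eta\,\epsilon^{5/3}}+\frac{L\Delta}{\eta\,\epsilon^2}\Bigr)\qquad\text{and}\qquad\mathcal O\Bigl(\frac{n^{3/2}L^2\Delta}{\eta\,\epsilon^3}+MT\Bigr).
$$

Each message consists of at most $n+1$ numbers and takes $\mathcal O(n\log(2nL_{\max}/\epsilon))$ bits in expectation. The hidden constants are universal.

*Proof.* See Appendix B.

**Remark 1.** The round bound in [1] is at least of order $\sqrt nL\Delta/(\eta\epsilon^2)$, so the saving is of order $\min\{\sqrt n,(L/\epsilon)^{1/3}\}$. We count communication and evaluations only. Evaluating the model involves integrals, and (4) is a nonconvex subproblem. Neither needs further access to the losses, but both cost more arithmetic than a projected gradient step.

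### D. Communication Efficiency

A *protocol* is any interactive procedure with public randomness in which the clients send bits, the transcript determines who speaks next, and the server outputs a point of $\mathcal X$. It may depend on $\mathcal X$, $x_0$, and all parameters. Each client knows its own loss completely. Computation and broadcasts are free.

**Theorem 2 (Communication lower bound).** There is a universal constant $C_1$ with the following property. Let $\Lambda=\log_2(4+n+T_\star)$ and suppose that

$$
\Lambda^{C_1}\le L/\epsilon\le n^{3/2},\qquad T_\star\ge\Lambda^{C_1}.\tag{7}
$$

Then there are a closed convex set $\mathcal X\subseteq\mathbb R^n$ and a point $x_0\in\mathcal X$ for which the following holds, with $M=2$ and $p_1=p_2=1/2$. Suppose a protocol achieves $\mathbb E\|\mathcal G_{\eta,a}(\widehat x)\|\le\epsilon$, for some $0<a\le1/L_\eta$, whenever $f_1,f_2$ are $L$-Lipschitz and $f_\eta(x_0)-\inf_{\mathcal X}f_\eta\le\Delta$. Then it uploads at least $nT_\star/\Lambda^{C_1}$ bits in expectation on one such instance.

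*Proof.* See Appendix C.

The range $a\le1/L_\eta$ is the one used in [1]. The condition $L/\epsilon\le n^{3/2}$ says exactly that the first term of the round bound in Corollary 1 dominates. The two results therefore match.

**Corollary 2.** Under (7) and $\epsilon\le\Delta/\sigma$, the optimal expected number of uploaded bits for two clients is $nT_\star$, up to a factor $\Lambda^{\mathcal O(1)}$. Among methods with $\widetilde{\mathcal O}(n)$-bit messages, the number of rounds of FedTRZO is optimal up to logarithmic factors.

## V. Conclusion

Learning the smoothed objective from the messages already being exchanged lowers the accuracy exponent of the round complexity from $2$ to $5/3$ when $n\ge(L/\epsilon)^{2/3}$. In that range, no protocol with messages of comparable size does better, apart from logarithmic factors. Three questions remain. For smaller $n$, our bound saves a factor $\sqrt n$ but keeps the exponent $2$, and we do not know whether this is optimal. The feasible set in Theorem 2 is specially constructed, so simple sets may need less communication. Finally, we have not given a computationally efficient implementation of (4).

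## Appendix A: Proofs of Auxiliary Results

*Proof of Lemma 1.* Translate and rescale so that $c=0$ and $\eta=1$. Extend $f$ to an $L$-Lipschitz function on $\mathbb R^n$. Then $\vartheta_*=\nabla f$ has the stated properties.

If $\vartheta=\nabla h$ with $h$ Lipschitz, the right side of (3) is the continuous gradient of the ball average of $h$. Since $w$ is bounded below on bounded sets, convergence in $\mathcal H$ implies locally uniform convergence of these gradients. Hence $q=q_{0,\vartheta}$ exists and is $C^1$ for all $\vartheta\in\mathcal H$, and it suffices to prove (5) for $\vartheta=\nabla h$.

The idea is to replace the smoothing kernel by one with a much smaller jump. Fix a unit vector $e$ and define

$$
V(u)=\frac{3n+1}{2n+2}\bigl(1-\|u\|^{2n+2}\bigr)e+\|u\|^{2n}\langle e,u\rangle u\quad\text{on }\mathbb B,
$$

with $V=0$ elsewhere. The divergences of the two terms are $\mp(3n+1)\|u\|^{2n}\langle e,u\rangle$, so they cancel. On the sphere, $\langle V(u)-e,u\rangle=0$. The divergence theorem therefore gives $\int_{\mathbb B}\langle\nabla h(x+u),V(u)-e\rangle\,du=0$, and consequently

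$$
\langle\nabla q(x)-\nabla q(y),e\rangle=\frac1{\operatorname{vol}\mathbb B}\int\langle\vartheta(z),V(z-x)-V(z-y)\rangle\,dz.
$$

The integrand is supported on the two unit balls around $x$ and $y$. By Cauchy–Schwarz in $L^2(w)$, the square of this expression is at most $2\|\vartheta\|^2(I_{x,y}+I_{y,x})$, where

$$
I_{x,y}=\mathbb E_u\bigl[\|V(u)-V(u+p)\|^2\max\{1,\|x+u\|^{2n}\}\bigr],\qquad p=x-y.
$$

Here $\|p\|=s/\sqrt n$ and $s\le2$. Write $u=\rho v$, with the radius $\rho$ independent of the direction $v$. The quantity $\tau=2|\langle v,p\rangle|+\|p\|^2$ bounds $\bigl|\|u+p\|^2-\|u\|^2\bigr|$. There are two cases.

- If $u+p\in\mathbb B$, view the two radial coefficients of $V$ as functions of $\|u\|^2$. They are $2n$-Lipschitz and $n$-Lipschitz, so $\|V(u)-V(u+p)\|\le3n\tau+2\|p\|$.
- If $u+p\notin\mathbb B$, then $1-\rho^2\le\tau$, so $\|V(u)\|\le2n\tau+|\langle e,v\rangle|$. This case forces $\rho\ge1-\tau$, so given $v$ it has probability at most $n\tau$.

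Since $\|x\|^2\le1/n$, the weight in $I_{x,y}$ is at most $\exp(1+2n|\langle x,v\rangle|)$. Thus, for a universal $C$,

$$
I_{x,y}\le C\,\mathbb E_v\Bigl[\bigl((n\tau)^2+\|p\|^2+n\tau\langle e,v\rangle^2\bigr)\exp(2n|\langle x,v\rangle|)\Bigr].
$$

Every unit vector $e'$ satisfies $\mathbb E\exp(t\sqrt n\langle e',v\rangle)\le\exp(t^2/2)$. Hence $\|n\tau\|_{L^4}=\mathcal O(s)$, $\|\langle e,v\rangle^2\|_{L^4}=\mathcal O(1/n)$, and the exponential factor has bounded $L^2$ norm. Hölder's inequality gives $I_{x,y}=\mathcal O(s^2+s/n)$, and the same holds for $I_{y,x}$. Taking the supremum over $e$ proves (5). ∎

*Proof of Lemma 2.* Unbiasedness follows from $\mathbb E\widehat g_i=\nabla f_{i,\eta}$, integration over $\lambda$, and unbiased rounding.

The function $v\mapsto F_i(x+\eta v,\xi_i)-F_i(x-\eta v,\xi_i)$ is odd and $2\eta\widetilde L_i$-Lipschitz. For $n\ge2$, the Poincaré inequality on the sphere bounds its second moment by $4\eta^2\widetilde L_i^2/(n-1)$. Thus $\mathbb E\|\widehat g_i(x)\|^2\le2nL_i^2$, which also holds for $n=1$. The sampling variance of an anchor round is therefore at most

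$$
\sum_i\frac{2np_i^2L_i^2}{Np_iL_i/L}=\frac{2nL^2}N=\frac{\alpha^2}2.
$$

If $\|x-y\|\le r$, then $\|\widehat g_i(y)-\widehat g_i(x)\|\le n\widetilde L_ir/\eta=\sqrt n\widetilde L_i/H$. So (2) has second moment at most $2nL_i^2/H^2$. The same calculation bounds the sampling variance of a step round by $\alpha^2/(2H)$.

One rounding adds variance at most $\alpha^2/(4H)$. Since $\sum_ip_i^2\le1$, the client and server roundings together add at most $\alpha^2/(2H)$. ∎

## Appendix B: Proofs for FedTRZO

*Proof of Lemma 3.* Fix an epoch and condition on its center $c$. The vector $b_t$ is the sum of one anchor error and fewer than $H$ step errors. These are martingale differences, so $\mathbb E\|b_t\|^2\le2\alpha^2$.

All iterates of the epoch lie in $c+\sigma\mathbb B$. Apply (5) with $s\le1/H$ to the first component of $D_t$, and integrate it along the step for the second. This gives $\|D_t\|^2\le\beta$.

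With $\vartheta_*$ from Lemma 1, we have $e_t=D_t(\vartheta_t-\vartheta_*)$. The update reads

$$
\vartheta_{t+1}-\vartheta_*=\vartheta_t-\vartheta_*-\beta^{-1}D_t^*\bigl(e_t-(o_t-D_t\vartheta_*)\bigr).
$$

Both $D_t$ and $e_t$ are determined before the step round. By Lemma 2,

$$
\mathbb E\|\vartheta_{t+1}-\vartheta_*\|^2\le\mathbb E\|\vartheta_t-\vartheta_*\|^2-\frac2\beta\mathbb E\|e_t\|^2+\frac1\beta\Bigl(\mathbb E\|e_t\|^2+\frac{\alpha^2}H\Bigr).
$$

Summing over the epoch gives $\sum_t\mathbb E\|e_t\|^2\le\beta L^2+\alpha^2\le2H\alpha^2$. By Cauchy–Schwarz, the epoch average of $\mathbb E\mathcal E_t$ is at most $2\sqrt2\,\alpha\le3\alpha$. ∎

*Proof of Theorem 1.* Write $s_t=x_{t+1}-x_t$ and $e_t=(e_t',e_t'')$. By definition,

$$
m_t(x_{t+1})=f_\eta(x_{t+1})-f_\eta(x_t)+\langle b_t,s_t\rangle+re_t'',
$$

$$
\nabla m_t(x_{t+1})=\nabla f_\eta(x_{t+1})+b_t+e_t'.
$$

The point $x_t$ is feasible in (4) and has value zero. Hence

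$$
f_\eta(x_{t+1})\le f_\eta(x_t)-\frac\delta{2r}\|s_t\|^2+r\mathcal E_t.
$$

Sum over $t$, and use Lemma 3 and $\Delta\le\alpha rT$. This yields $\mathbb E\|s_R\|^2\le8\alpha r^2/\delta=r^2/3$, so $\Pr(\|s_R\|=r)\le1/3$. Lemma 3 also gives $\Pr(\mathcal E_R>\delta)\le1/8$.

If $\|s_t\|<r$, the ball constraint in (4) is inactive, and

$$
0\in\nabla m_t(x_{t+1})+(\delta/r)s_t+\mathcal N_{\mathcal X}(x_{t+1}).
$$

In that case $\mathcal R_\eta(x_{t+1})\le\delta+\mathcal E_t$. The error of the final anchor round exceeds $\delta$ with probability at most $1/576$. A run therefore returns a point with probability at least $1-\frac13-\frac18-\frac1{576}>\frac12$, and the expected number of runs is at most two.

Let $Z$ be the norm of the final anchor error in the run that returns, with $Z=0$ if none does. Summing the squared final errors over all executed runs shows that $\mathbb EZ^2\le2\alpha^2$. A point returned by a run has $\mathcal R_\eta\le3\delta+Z$. All runs fail with probability at most $\alpha^2/L^2$, and $\mathcal R_\eta(x_0)\le L$. Therefore

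$$
\mathbb E\mathcal R_\eta(\widehat x)^2\le(72+\sqrt2)^2\alpha^2+\alpha^2\le\epsilon^2.
$$

Proposition 1 gives the remaining inequality. ∎

*Proof of Corollary 1.* The definition of $H$ gives $H=\mathcal O((L/\epsilon)^{2/3}+L/(\sqrt n\,\epsilon))$. A run has $\mathcal O(\sqrt n\Delta/(\eta\epsilon))$ epochs and one final anchor round. An epoch uses $H+1$ rounds and at most $2(N+M)+6(N+MH)$ evaluations. Since at most two runs are expected, both counts follow.

Each transmitted coordinate has expected magnitude $\mathcal O(\sqrt nL_{\max})$ and equals an integer $j$ times the mesh. A prefix code represents $j$ with $\mathcal O(\log(2+|j|))$ bits. Jensen's inequality and $H=\mathcal O(L/\epsilon)$ give the bit count. ∎

## Appendix C: Proof of the Communication Lower Bound

We define a hard search problem and build a smooth potential whose approximate stationary points solve it. We then realize this potential by Lipschitz losses and a convex set. Symbols introduced here are local to this appendix.

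Rescale so that $L=1$ and $\eta=\sqrt n$. Then $L_\eta=1$ and $T_\star=\Delta\epsilon^{-5/3}$.

Write $A\lesssim B$ if $A\le\Lambda^{\mathcal O(1)}B$ with a universal exponent. Let $K=\Lambda^{C_2}$. None of the finitely many hidden factors below depends on $C_2$, so we can fix $C_2$ such that $\Lambda$ and all these factors are at most $K/1000$. Take $C_1=10C_2$, so that $\epsilon\le K^{-10}$ and $n\ge\epsilon^{-2/3}\ge K^6$.

Let $2^\ell$ and $2^{h_0}$ be the largest powers of two not exceeding $T_\star/K^9$ and $\epsilon^{-2/3}/K$, respectively. Put

$$
m=\max\{\ell-h_0,0\},\qquad k=2^{\ell-m},\qquad d=\Bigl\lfloor\frac n{16\ell}\Bigr\rfloor,\qquad b=\Bigl\lfloor\frac d{8(\ell+1)}\Bigr\rfloor.
$$

Then $\ell\le\Lambda$, $k\le2^{h_0}\le d$, $2^\ell\ge K/2$, $b\ge K$, and $n\lesssim b$.

### 1) The search problem

A *node* of height $h\in\{0,\dots,\ell\}$ is a string $v\in\{0,1\}^{\ell-h}$. If $h\ge1$, its children are $v0$ and $v1$. Every nonroot node has a *share* $\varsigma_v\in\{0,1\}^{h+1}$. The *key* of an internal node is $\kappa_v=\varsigma_{v0}\oplus\varsigma_{v1}\in\{0,1\}^h$, and a leaf has the empty key.

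A nonroot node owns the *cells* $(v,j)$ with $j\in\{0,1\}^h$. The cell $(v,\kappa_v)$ contains $\varsigma_v$, and the other cells are blank. Each cell is stored in $\ell+1$ bits. The task is to output the key of the root. On bit strings not of this form, every answer is accepted.

**Lemma 4.** A randomized algorithm that solves this task with probability at least $1/2$ needs at least $2^{\ell-3}-1$ queries.

*Proof.* Draw the shares independently and uniformly, and fix a deterministic algorithm that reads $q$ whole cells. A node becomes *open* when its nonblank cell is read or when both its children are open. In the second case, we reveal its nonblank cell, if it has one, for free. A node opened in the first way is *hit*.

Any history is an intersection of conditions, each involving a single sibling pair $(\varsigma_{v0},\varsigma_{v1})$. These pairs are independent. If $v$ is not open, at most one member of its pair has been revealed, and $\kappa_v$ is independent of either member alone. Hence $\kappa_v$ is conditionally uniform on the indices not yet read.

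If the root is open, every leaf lies in the subtree of a hit node. The sum of $2^{\text{height}}$ over hit nodes is then at least $2^\ell$. A query to a node with fewer than half of its cells read contributes at most $2$ to this sum in expectation. The other hits contribute at most $2q$ in total, since each is preceded by at least $2^{\text{height}}/2$ queries to that node. The success probability is thus at most $(4q+1)2^{-\ell}$. Yao's principle completes the proof. ∎

We use the following case of [20, Theorem 1.2], for the inner-product gadget, whose discrepancy is at most $2^{-b/2}$.

**Lifting theorem.** There are universal constants $c,c'>0$ with the following property. Let a search problem on $N\ge2$ bits need $q$ randomized queries for error $1/2$, and let $b\ge c'\log N$. Represent each bit as the inner product modulo two of two $b$-bit strings, one held by each player. Then every public-coin protocol with error at most $1/3$ sends at least $c(q-c')b$ bits in the worst case.

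Here $N=\ell(\ell+1)2^\ell$, so the theorem applies. Client $\iota\in\{1,2\}$ holds $(\ell+1)b$ bits for each cell, and finding the root key costs

$$
\Omega(2^\ell b)\text{ bits}.\tag{8}
$$

### 2) Encoding the inputs

The first $m$ bits of $vj\in\{0,1\}^\ell$ are the *page* of $(v,j)$. The remaining bits are its *offset*, viewed as an element of $\{1,\dots,k\}$. Each page contains $k$ cells of each height $h<\ell$.

By the Gilbert–Varshamov bound, $\{\pm d^{-1/2}\}^d$ contains at least $\exp(d/8)$ points at mutual distance at least $1$. Use them as codewords for strings of $(\ell+1)b$ bits. With public randomness, draw an independent uniform sign vector for each cell, and multiply that cell's codewords by it coordinatewise.

Let $B^\iota_{h,\nu}\in\mathbb R^{d\times k}$ have as columns the codewords of client $\iota$ for the cells of height $h$ and page $\nu$, ordered by offset. For any fixed input, its entries are independent signs divided by $\sqrt d$. Hoeffding's inequality on two $1/4$-nets gives

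$$
\Pr(\|B^\iota_{h,\nu}\|>8)\le9^{2d}\exp(-8d)\le\exp(-3d).
$$

There are at most $2\ell2^\ell$ such matrices, so all have norm at most $8$ with probability at least $11/12$. Assume this event. With $B=B^\iota_{h,\nu}$, the matrix

$$
A^\iota_{h,\nu}=\frac18\begin{pmatrix}B\\(64I-B^\top B)^{1/2}\end{pmatrix}
$$

has orthonormal columns. Stack the matrices of the two clients into $A_{h,\nu}$, so that $A_{h,\nu}^\top A_{h,\nu}=2I$.

We next define decoders on $y=(y^1,y^2)\in\mathbb R^{d+k}\times\mathbb R^{d+k}$. They depend only on the first $d$ coordinates of each half. For a given cell, the possible pairs of codewords, divided by $8$, are at mutual distance at least $1/8$. Around each, place a smooth radial bump with values in $[0,1]$, equal to $1$ within distance $1/40$ and to $0$ beyond $1/20$. Let $\operatorname{dec}^\varsigma_{v,j}(y)$ be the sum of the bumps over those pairs for which the cell contains $\varsigma$. The decoders depend on the public signs but not on the inputs.

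### 3) The potential

The variables $\zeta=(\zeta_0,\dots,\zeta_\ell)$ are arranged in levels. A level $h<\ell$ consists of

- a *switch* $\theta_h\in[0,1]$;
- two *pointers* $p_{h,i}=(w_{h,i},x_{h,i})$, $i\in\{0,1\}$, with $w_{h,i}\in[0,1]^h$ and $x_{h,i}$ in the unit ball of $\mathbb R^k$;
- two *registers* $y_{h,i}\in\mathbb R^{2(d+k)}$ with $\|y_{h,i}\|\le2$.

Level $\ell$ consists of a single pointer, used by the root. Let $\mathcal D$ be this compact convex domain. Its dimension is less than $16\ell d\le n$.

A nonroot node $v$ of height $h$ with last bit $i$ uses $p_v=p_{h,i}$ and $y_v=y_{h,i}$. For every node $v$, let $\operatorname{ad}(v,j)$ be the pointer value consisting of $j$ and the basis vector indexed by the offset of $vj$. Put

$$
\rho_v=\|p_v-\operatorname{ad}(v,\kappa_v)\|,\qquad D=\ell+4\ge\rho_v^2,\qquad\mu=1/300.
$$

Fix smooth nonincreasing functions $\phi,\psi,\lambda_0:\mathbb R\to[0,1]$ such that

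- $\phi=1$ up to $\mu$, and $\phi=0$ from $2\mu$ on;
- $\psi$ is constant near $0$, $\psi'\le-1$ on $[\mu,2\mu]$, and $\psi=0$ from $3\mu$ on;
- $\lambda_0=1$ up to $0.1$, and $\lambda_0=0$ from $0.2$ on.

Let $\lambda_1(t)=\lambda_0(1-t)$. For nonroot $v$, define

$$
V_v^\varsigma=\sum_j\phi(\|p_v-\operatorname{ad}(v,j)\|)\operatorname{dec}^\varsigma_{v,j}(y_v),\qquad V_v=\sum_\varsigma V_v^\varsigma.
$$

Define $\Gamma_v$ like $V_v$, with $\psi$ in place of $\phi$. For internal $v$, put

$$
Q_v=\sum_{\varsigma,\varsigma'}V_{v0}^\varsigma V_{v1}^{\varsigma'}\bigl(D-\|p_v-\operatorname{ad}(v,\varsigma\oplus\varsigma')\|^2\bigr).
$$

Near any point, each of these sums has at most one nonzero term. In particular, $V_v,\Gamma_v\in[0,1]$ and $Q_v\in[0,D]$.

Let $E_0=D$ and $E_{h+1}=2E_h+2^h(D+3)$, so that $E_h\lesssim2^h$. The *reward* of a leaf is $U_v=D-\rho_v^2$. The reward of a node of height $h+1$ is

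$$
\begin{aligned}
U_v={}&(1-V_{v0})\bigl[\lambda_0(\theta_h)U_{v0}+2^h(1-\theta_h)\bigr]\\
&+V_{v0}\bigl[E_h+\lambda_1(\theta_h)U_{v1}+2^h(1+\theta_h)\bigr]+2^h(\Gamma_{v0}+Q_v).
\end{aligned}\tag{9}
$$

By induction, rewards at height $h$ lie in $[0,E_h]$. Hence the second bracket in (9) is at least the first. Let $U$ be the reward of the root. It does not depend on the inputs, because leaf keys are empty.

The inputs enter through a penalty that makes each register copy the addressed cell. Let $\pi_{h,i}$ be the first $m$ coordinates of

$$
(\theta_{\ell-1},\dots,\theta_{h+1},\,i,\,w_{h,i})\in[0,1]^\ell.
$$

These involve only levels at least $\max\{h,h_0\}$. Put $\widetilde\lambda_0(t)=\lambda_0(t-0.2)$, $\widetilde\lambda_1(t)=\widetilde\lambda_0(1-t)$, and $\chi_\nu(\pi)=\prod_{t\le m}\widetilde\lambda_{\nu_t}(\pi_t)$. The functions $\chi_\nu$ have disjoint supports, and $\chi_\nu(\pi)=1$ when $\|\pi-\nu\|_\infty\le0.3$. Define

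$$
r_{h,i}=y_{h,i}-\sum_\nu\chi_\nu(\pi_{h,i})A_{h,\nu}x_{h,i},\qquad P=\frac K2\sum_{h<\ell,\,i}2^h\|r_{h,i}\|^2,\qquad J=P-U.
$$

We record some derivative bounds. Suppose $\Psi=\sum_h\Psi_h$, where $\Psi_h$ depends only on levels at least $h-1$ and has value, gradient, and Hessian norms $\lesssim2^h$ on $\mathcal D$. Write $\nabla_h$ for the gradient in level $h$. Summing geometric series gives

$$
|\Psi|\lesssim2^\ell,\qquad\|\nabla_h\Psi\|\lesssim2^h,\qquad|\nabla^2\Psi[e,e]|\lesssim\sum_h2^h\|e_h\|^2.\tag{10}
$$

This applies directly to $P/K$. It also applies to $U$. To see this, expand (9) into one term per node. The term of a node of height $h$ is its own formula, with the rewards of its children deleted, multiplied by at most $2\ell$ factors of the form $V$, $1-V$, $\lambda_0$, or $\lambda_1$. These factors lie in $[0,1]$ and have bounded first and second derivatives. Because of the factors $\lambda_0,\lambda_1$, at most one term of each height is nonzero near any point.

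**Lemma 5.** If $\zeta\in\mathcal D$ and $\rho_{\rm root}>\mu$, there is a feasible unit direction $e$, supported in one level $h$, with $\langle\nabla J(\zeta),e\rangle\le-2^h/K$.

*Proof.* Suppose there is none. If $r_{h,i}\ne0$, moving $y_{h,i}$ along $-r_{h,i}/\|r_{h,i}\|$ is feasible and decreases $P$ at rate $K2^h\|r_{h,i}\|$. By (10), it follows that $\|r_{h,i}\|\lesssim1/K$. So all residuals $r_{h,i}$ have norm less than $\mu$.

On the relatively open set where this holds, $U$ has a simpler form. Call a node *live* if all factors $\lambda_0,\lambda_1$ on the path from the root to it are positive. Only live nodes contribute to $U$, and there is at most one at each height. Let $v$ be live, and let the pointer of its child $vi$, of height $h$, be within $3\mu$ of $\operatorname{ad}(vi,j)$. Then $\chi_\nu(\pi_{h,i})=1$ for the page $\nu$ of this cell. The register is therefore within $\mu+3\sqrt2\mu<1/40$ of the cell's column of $A_{h,\nu}$, so the decoders report the true content of the cell. At every live internal node, we may thus substitute in (9)

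$$
V_{v0}=\phi(\rho_{v0}),\qquad\Gamma_{v0}=\psi(\rho_{v0}),\qquad Q_v=\phi(\rho_{v0})\phi(\rho_{v1})(D-\rho_v^2).\tag{11}
$$

In particular, $U$ is locally independent of the registers. Repeating the first step now gives $\|r_{h,i}\|\le K^{-2}$. Hence $\|\nabla_hP\|\lesssim2^h/K$, and so $\|\nabla_hP\|\le\mu2^h/2$ for all $h$.

It remains to find a feasible unit direction, in some level $h$, that increases $U$ at rate at least $\mu2^h$. After the substitution (11), $U$ is nonincreasing in every occurrence of every $\rho_v$. This uses the comparison of the two brackets in (9). Also, each pointer enters the formulas of the live nodes through at most one distance $\rho_v$. Moving the pointer toward its target therefore gains at least what any single occurrence of that distance gains.

Walk down from the root, maintaining that the current node $v$ has $\rho_v>\mu$ and that $U_v$ enters $U$ with coefficient one. If $v$ has height $h+1$, proceed as follows.

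1. If $\mu<\rho_{v0}<2\mu$, move $p_{v0}$ toward its target. The term $2^h\Gamma_{v0}$ gains at rate at least $2^h$.
2. If $\rho_{v0}\ge2\mu$ and $\theta_h>0$, decrease $\theta_h$. Since $V_{v0}=0$, the rate is at least $2^h$.
3. If $\rho_{v0}\ge2\mu$ and $\theta_h=0$, continue at $v0$.
4. If $\rho_{v0}\le\mu$ and $\theta_h<1$, increase $\theta_h$. Since $V_{v0}=1$, the rate is at least $2^h$.
5. If $\rho_{v0}\le\mu$, $\theta_h=1$, and $\rho_{v1}>\mu$, continue at $v1$.
6. If $\rho_{v0}\le\mu$, $\theta_h=1$, and $\rho_{v1}\le\mu$, move $p_v$, which lies in level $h+1$, toward its target. The term $2^hQ_v$ gains at rate at least $\mu2^{h+1}$.

If the walk reaches a leaf, move its pointer toward its target, which gains at rate at least $2\mu$. In every case, $J$ decreases at rate at least $\mu2^{h'}/2\ge2^{h'}/K$, where $h'$ is the level moved. This is a contradiction. ∎

### 4) Splitting and scaling the potential

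Let $\zeta_h'$ be level $h$ without its registers. Define

$$
G^\iota=-K\sum_{h<\ell,\,i}2^h\sum_\nu\chi_\nu(\pi_{h,i})\langle y^\iota_{h,i},A^\iota_{h,\nu}x_{h,i}\rangle-\frac{K^2}2\sum_h2^h\|\zeta_h'\|^2,
$$

which client $\iota$ knows. Since $A_{h,\nu}^\top A_{h,\nu}=2I$, the remainder $\Phi=J-G^1-G^2$ equals

$$
\Phi=-U+\frac K2\sum_{h<\ell,\,i}2^h\Bigl(\|y_{h,i}\|^2+2\sum_\nu\chi_\nu(\pi_{h,i})^2\|x_{h,i}\|^2\Bigr)+K^2\sum_h2^h\|\zeta_h'\|^2.
$$

It does not depend on the inputs.

The function $\Phi$ is convex on $\mathcal D$. Indeed, in level $h$, its pure quadratic terms have curvature $K2^h$ in the registers and $2K^22^h$ in the other variables. By (10), $-U$ subtracts at most $K2^h/1000$. The terms containing $\chi_\nu^2$ do not involve the registers and, again by (10), subtract at most $K^22^h/1000$. We also have $\|\nabla_h\Phi\|\lesssim K^22^h$.

Now set

$$
s=K^5\epsilon^{2/3},\qquad R_h=2^hs,\qquad z_h=R_h\zeta_h.
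$$

Let $\overline{\mathcal D}$ be the domain of $z$. For a function $\Psi$ of $\zeta$, write $\overline\Psi(z)=K^2\epsilon s\,\Psi(\zeta)$. The slope in Lemma 5 becomes $K\epsilon$ for $\overline J$. Our parameter choices give

$$
\|\nabla\overline\Phi\|\le1,\qquad R_{h_0}\ge K^4/2,\qquad K^4\epsilon\bigl(1+\sqrt k/s\bigr)\le2/K.\tag{12}
$$

### 5) Realization by Lipschitz functions

**Lemma 6.** Client $\iota$ can construct a $\frac14$-Lipschitz function $g^\iota$ on $\mathbb R^n$, depending only on $z$, such that $\|\nabla g^\iota_\eta-\nabla\overline G^\iota\|\le\epsilon$ on $\overline{\mathcal D}$.

*Proof.* Drop the index $\iota$, and write $X=R_hx_{h,i}$ and $Y=R_hy^\iota_{h,i}$. The function $-\overline G$ is a sum of $\mathcal O(\ell)$ terms of the forms

$$
\frac{K^4\epsilon}{2R_h}\|z_h'\|^2\qquad\text{and}\qquad\frac{K^3\epsilon}{R_h}\sum_\nu\chi_\nu(\pi_{h,i})\langle A_{h,\nu}^\top Y,X\rangle.\tag{13}
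$$

These formulas make sense for all $z$. As a function of $z$, the factor $\chi_\nu(\pi_{h,i})$ has derivatives of order $j=1,2$ that are $\lesssim\max\{R_h,R_{h_0}\}^{-j}$.

Fix $z\in\overline{\mathcal D}$, and let $Z=\sqrt n\,u$ and $S_h=R_h+\sqrt k$. Let $W$ be the maximum, over all $h,i,\nu$, of the following quantities evaluated at $z+Z$:

$$
\frac{\|z_h'\|}{S_h},\qquad\frac{\|A_{h,\nu}^\top Y\|}{S_h},\qquad\frac{|\langle A_{h,\nu}^\top Y,X\rangle|}{S_h(1+R_h)}.
$$

For $p\ge2$, the $L^p$ norm of a homogeneous function of $Z$ of degree one or two is at most its value for a standard Gaussian vector $\gamma\in\mathbb R^n$. This follows in polar coordinates from $\mathbb E\|\gamma\|^t\ge n^{t/2}$ for $t\ge2$. For standard Gaussians, a unit linear form has $L^p$ norm at most $\sqrt p$. The norm of a $k$-vector has $L^p$ norm at most $\sqrt{pk}$, and the inner product of two independent $k$-vectors has $L^p$ norm at most $p\sqrt k$.

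Take $p=3\Lambda$. Recall that $A_{h,\nu}$ has orthonormal columns, and that $z_h'$ has dimension $\lesssim k$ and norm $\lesssim R_h$ on $\overline{\mathcal D}$. Each of the $\mathcal O(\ell2^\ell)$ quantities above therefore has $L^p$ norm $\lesssim1$. As $p\ge\ell$, we obtain $\|W\|_{L^p}\le W_0$ for a fixed number $W_0\lesssim1$. By Markov's inequality,

$$
\Pr(W\ge2W_0)\le2^{-3\Lambda}\le n^{-3}\le\epsilon^2.
$$

Define $g$ by truncating $\overline G$ as follows. In the squared norms and inner products of (13), project $z_h'$, $X$, and $A_{h,\nu}^\top Y$ onto the ball of radius $2W_0S_h$. Then clip each inner product at $\pm2W_0S_h(1+R_h)$. The functions $\chi_\nu$ have disjoint supports and gradients $\lesssim1/(1+R_h)$. By (12), the Lipschitz constant of $g$ is therefore

$$
\lesssim K^4\epsilon\max_h\frac{S_h}{R_h}\le\frac2K,
$$

and so it is at most $1/4$. The same calculation gives $\|\nabla\overline G(z+Z)\|\lesssim W/K$, so this gradient has $L^2$ norm at most $1/4$. The two gradients agree when $W<2W_0$. By Cauchy–Schwarz,

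$$
\|\nabla g_\eta(z)-\mathbb E\nabla\overline G(z+Z)\|\le\epsilon/2.
$$

It remains to compare $\mathbb E\nabla\overline G(z+Z)$ with $\nabla\overline G(z)$. Terms of the first form in (13) have linear gradients and contribute no difference. The gradient of a term of the second form is affine in $X$ and in $Y$ separately. The law of $Z$ is invariant under a sign change of either block, and neither block enters $\pi_{h,i}$. The perturbations of $X$ and $Y$ can thus be deleted without changing the expectation.

Only the at most $\ell$ variables in $\pi_{h,i}$ remain perturbed, by a vector of mean norm at most $\sqrt\ell$. Since $\|X\|,\|Y\|\le2R_h$, the gradient is Lipschitz in these variables with constant $\lesssim K^3\epsilon/R_{h_0}\le2\epsilon/K$. The total difference is $\lesssim\epsilon/K$, and hence at most $\epsilon/2$. ∎

### 6) The reduction

*Proof of Theorem 2.* Add a coordinate $\tau$ and define

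$$
\mathcal X=\{(z,\tau):z\in\overline{\mathcal D},\ \tau\ge2\overline\Phi(z)\},\qquad x_0=(0,2\overline\Phi(0)),\qquad f_\iota=\frac\tau2+2g^\iota(z).
$$

Any unused coordinates of $\mathbb R^n$ are zero in $\mathcal X$. The set $\mathcal X$ is closed and convex, and it depends only on the public signs. Each $f_\iota$ is $1$-Lipschitz and known to client $\iota$.

*Initial gap.* On $\mathcal X$, we have $f_\eta\ge\overline\Phi+g^1_\eta+g^2_\eta$, with equality at $x_0$. By Lemma 6, the oscillation of the right side over $\overline{\mathcal D}$ is at most that of $\overline J$ plus $2\epsilon\operatorname{diam}\overline{\mathcal D}$. By (10), this is

$$
\lesssim K^3\epsilon s2^\ell=K^8\epsilon^{5/3}2^\ell\le\Delta/K.
$$

So the gap is at most $\Delta$.

*Stationary points reveal the key.* Suppose $(z,\tau)\in\mathcal X$ has $\rho_{\rm root}>\mu$, and take $e$ from Lemma 5. The curve

$$
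t\mapsto\bigl(z+te,\ \tau+2\overline\Phi(z+te)-2\overline\Phi(z)\bigr)
$$

lies in $\mathcal X$ for small $t\ge0$. Its initial speed is at most $3$ by (12). By Lemmas 5 and 6, $f_\eta$ decreases along it at initial rate at least $(K-2)\epsilon$. Therefore $\mathcal R_\eta(z,\tau)\ge(K-2)\epsilon/3>16\epsilon$.

Now let $\|\mathcal G_{\eta,a}(\widehat x)\|\le8\epsilon$ with $a\le1$. By Proposition 1, the point $\widehat x^+$ has $\mathcal R_\eta\le16\epsilon$, and hence $\rho_{\rm root}\le\mu$. Moreover, $\|\widehat x-\widehat x^+\|\le8\epsilon\le R_\ell/4$. Rounding the $w$-part of the root pointer of $\widehat x$ to the nearest binary vector thus gives the root key.

*Counting bits.* Suppose that, for each of the finitely many choices of public signs, some protocol meets the accuracy requirement on the corresponding pair $(\mathcal X,x_0)$ and uploads at most $\mathsf B$ bits in expectation on every instance. Two players can then solve the lifted search problem as follows.

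They draw the signs, exchange two bits to confirm that their matrices have norm at most $8$, and run the protocol on $f_1,f_2$. The server has no input, so both players can simulate it from the uploaded bits and the public randomness. They give up if a norm check fails or if the protocol needs more than $8\mathsf B$ bits. Otherwise they read the key from the output.

By Markov's inequality, applied to the number of bits and to $\|\mathcal G_{\eta,a}(\widehat x)\|$, the error probability is at most $\frac1{12}+\frac18+\frac18=\frac13$. Then (8) gives $8\mathsf B+2=\Omega(2^\ell b)$, so $nT_\star/K^9\lesssim\mathsf B$. This is impossible for $\mathsf B=nT_\star/K^{10}=nT_\star/\Lambda^{C_1}$. Hence some choice of signs gives the pair $(\mathcal X,x_0)$ claimed in the theorem. ∎
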